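# AN ELEMENTARY PROOF OF THE ASYMPTOTIC EXPANSION OF THE WEIGHTED LEAST-SQUARES CROSS-VALIDATION BANDWIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tenreiro (2015) obtained an expansion in probability, with an asymptotically normal term, for the relative error of the weighted least-squares cross-validation bandwidth. We give a short self-contained proof of this result under his assumptions: essentially, a density with three bounded and integrable derivatives, a twice differentiable second order kernel satisfying regularity and moment conditions, and deterministic weights bounded away from zero. The criterion is minimised over all positive bandwidths. Consistency, rate of convergence and linearisation come from integrating one variance bound with respect to the bandwidth, and normality is checked directly on the characteristic function. No empirical process theory, discretisation or central limit theorem is invoked.

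**Keywords:** Kernel density estimation; bandwidth selection; cross-validation; U-statistics.

**AMS Subject Classification (2010):** 62G07, 62G20.

## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ from a density $f$ on $\mathbb R$, together with the kernel estimator of Rosenblatt (1956) and Parzen (1962),

$$f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i).$$

For a real function $\alpha$ we write $\alpha_h(x)=\alpha(x/h)/h$, $\bar\alpha(x)=\alpha(-x)$, $R(\alpha)=\int\alpha(x)^2dx$ and $\mu_j(\alpha)=\int x^j\alpha(x)dx$. The target of bandwidth selection is a minimiser $h_{\rm MISE}$ of $\mathrm{MISE}(h)=\mathrm E\,R(f_n-f)$. To estimate it, Tenreiro (2015) proposed

$$\hat h_\gamma=\arg\min_{h>0}\mathrm{CV}_\gamma(h),\qquad 
\mathrm{CV}_\gamma(h)=\frac{R(K)}{nh}+\frac{\gamma}{n(n-1)}\sum_{i\ne j}L_h(X_i-X_j),$$

where $\gamma=\gamma_n\in\,]0,1]$ is a deterministic weight and $L=(1-n^{-1})K*\bar K-K-\bar K$. (Writing $2K$ for $K+\bar K$, as he does, leaves the sum unchanged.) The choice $\gamma=1$ gives the criterion $\mathrm{CV}$ of Rudemo (1982) and Bowman (1984), whose expectation is $\mathrm{MISE}(h)-R(f)$.

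For $\gamma=1$, asymptotic optimality goes back to Hall (1983) and Stone (1984), and asymptotic normality of the relative error at rate $n^{-1/10}$ to Hall and Marron (1987); see also Scott and Terrell (1987) and Park and Marron (1990). Hall and Marron work with symmetric, compactly supported kernels. They start from the earlier consistency results, obtain uniformity in $h$ from moments of arbitrary order and a discretisation, and finish with a martingale central limit theorem.

The main result of Tenreiro (2015, Theorem 2) covers general weights, and kernels that need not be symmetric or compactly supported. Its proof applies the uniform almost sure limit theorems of Pollard (1986) and Nolan and Pollard (1987) twice, first for consistency and then for the second derivative of the criterion. It also needs a separate study of the minimiser of $\mathrm E\,\mathrm{CV}_\gamma$, and a central limit theorem for degenerate U-statistics (Hall, 1984).

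We prove the same theorem without these tools. Like the earlier authors, we start from the equation $\mathrm{CV}_\gamma'(h)=0$. Multiplied by $h^2/\gamma$, it takes the form

$$\kappa(h^5-b^5)+\xi(h)=\text{a small deterministic error},$$

where $\kappa$ is a constant, $b$ is an explicit bandwidth and $\xi$ is a centred U-statistic with $\xi(0+)=0$. The key observation is that

$$|\xi(h)|\le(h^5+b^5)\int_0^\infty\frac{|\xi'(s)|}{s^5+b^5}\,ds\qquad\text{for all }h>0,$$

and that a variance computation bounds the mean of this integral by a multiple of $n^{-1/10}$. One inequality thus locates all small solutions of the equation, however small, and gives their rate of convergence.

The individual devices are classical. Bounding a function by the integral of its derivative is the simplest Sobolev inequality. The projection of a U-statistic is due to Hoeffding (1948). In Lemma 2, the existence and Fourier arguments follow Stone (1984) and Chacón et al. (2007). In Lemma 3, the function $G$ comes from Hall (1984), and the differential equation for the characteristic function is the method of Stein (1972) and Tikhomirov (1980); see Döbler and Peccati (2019) for quantitative results on U-statistics.

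Derivatives of the criterion also appear in more recent work. Barreiro-Ures et al. (2021) bound their variances on a finite grid in order to refine the result of Hall and Marron. Lee et al. (2026) use derivatives with respect to $\log h$ in a study of the first order behaviour of cross-validation on manifolds, over a restricted range of bandwidths.

Section 2 contains the assumptions and the theorem, and Section 3 contains the complete proof.

## 2. Asymptotic behaviour of $\hat h_\gamma$

We work under the following conditions.

**(D)** $f$ is three times continuously differentiable, and $f,f',f'',f'''$ are bounded and integrable.

**(K.1)** $R(K)<2K(0)$.

**(K.2)** $\mu_0(K)=1$, $\mu_1(K)=0$ and $\mu_2(K)\neq0$.

**(K.3)** $K$ is twice differentiable and, for $j=0,1,2$, $K^{(j)}$ is bounded with $\int x^6|K^{(j)}(x)|dx<\infty$.

These follow from assumptions (D.2), (K.1), (K.2) and (K.4) of Tenreiro (2015). Of his bounded variation conditions we retain only the boundedness of $K$, $K'$ and $K''$.

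Put $M=K*\bar K-K-\bar K$, $\rho_K(x)=xM'(x)$, and

$$\kappa=\mu_2(K)^2R(f''),\qquad b=\Big(\frac{R(K)}{\kappa\gamma n}\Big)^{1/5},\qquad v=R(\rho_K)R(f),$$

$$\sigma^2_{\rm CV}(f;K)=\frac{2R(\rho_K)R(f)R(f'')^{-1/5}}{25\,[R(K)^9\mu_2(K)^2]^{1/5}}.$$

Both $\kappa$ and $v$ are positive: a density is not affine, and $M$ is not constant because $\mu_0(M)=-1$.

**Theorem 1.** *Assume (D), (K.1), (K.2), (K.3) and $\liminf\gamma>0$. For large $n$ the minimisers $h_{\rm MISE}$ and $\hat h_\gamma$ exist, the latter with probability one. For any measurable choice of them,*

$$\frac{\hat h_\gamma}{h_{\rm MISE}}-1=(\gamma^{-1/5}-1)+\gamma^{7/10}n^{-1/10}\sigma_{\rm CV}(f;K)\,Z+O_p(n^{-1/5}),\tag{1}$$

*where*

$$Z=-\frac{nb^{3/2}}{\sqrt{2v}}\big\{\mathrm{CV}'(b)-\mathrm E\,\mathrm{CV}'(b)\big\}\xrightarrow{d}N(0,1).$$

*In particular, if $\gamma=1+o(n^{-1/10})$, then*

$$n^{1/10}\Big(\frac{\hat h_\gamma}{h_{\rm MISE}}-1\Big)\xrightarrow{d}N\big(0,\sigma^2_{\rm CV}(f;K)\big).$$

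This contains Theorem 2 of Tenreiro (2015), where the remainder is stated as $o_p(n^{-1/10})$. The order $n^{-1/5}$ in (1) agrees with that found by Barreiro-Ures et al. (2021) for $\gamma=1$ and symmetric kernels with exponentially decaying tails. The almost sure statements in the other theorems of Tenreiro (2015) are neither used nor reproved here.

## 3. Proofs

Throughout, $n$ is large, so that $\gamma$ is bounded away from zero and $b$ is of exact order $n^{-1/5}$. The constants $C$, and those implied by $O(\cdot)$, do not depend on $n$, $h$ or $x$. We write $X$ for a further independent observation from $f$.

The density of $X_1-X_2$ is the even function $g=f*\bar f$. Distributing derivatives between the two factors, we see from (D) that $g$ has bounded derivatives up to order five, with $g(0)=R(f)$ and $g^{(4)}(0)=R(f'')$.

For an even function $\alpha$ let

$$A_\alpha(h)=\frac1{n(n-1)}\sum_{i\ne j}\alpha\Big(\frac{X_i-X_j}h\Big).$$

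With the even functions $\varphi(x)=-(xL(x))'$ and $\psi(x)=-x\varphi'(x)$, differentiation gives

$$h^2\,\mathrm{CV}_\gamma'(h)=\gamma A_\varphi(h)-\frac{R(K)}n,\qquad hA_\varphi'(h)=A_\psi(h).\tag{2}$$

Since $(K*\bar K)^{(j)}=K^{(j)}*\bar K$, the function $L=M-K*\bar K/n$ satisfies (K.3) uniformly in $n$. Hence the integrals of $(1+|x|^5)|\varphi|$, $|\varphi'|$, $(1+x^2)|\psi|$ and $\psi^2$ are at most $C$. In particular $|\varphi|\le C$, and both $L$ and $\varphi$ vanish at infinity.

From (K.2) we get $\mu_2(M)=0$ and $\mu_4(M)=6\mu_2(K)^2$. Integration by parts gives $\mu_j(\varphi)=j\mu_j(L)$ for $j=0,2,4$, and $\mu_0(\psi)=\mu_0(\varphi)$. Therefore

$$\mu_0(\varphi)=\mu_0(\psi)=0,\qquad\mu_2(\varphi)=O(n^{-1}),\qquad\mu_4(\varphi)=24\mu_2(K)^2+O(n^{-1}).\tag{3}$$

Also $R(\varphi)\to R((xM)')=R(\rho_K)$, because $((xM)')^2=(xM^2)'+(xM')^2$.

Finally we recall Hoeffding's decomposition. Given $\alpha$ and $h$, put

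$$k(x,y)=\alpha\Big(\frac{x-y}h\Big),\qquad a(x)=\mathrm Ek(x,X)=h\int\alpha(u)f(x-hu)\,du,$$

and $H(x,y)=k(x,y)-a(x)-a(y)+\mathrm Ea(X)$. Then

$$A_\alpha(h)-\mathrm EA_\alpha(h)=\frac2n\sum_i\{a(X_i)-\mathrm Ea(X)\}+\frac1{n(n-1)}\sum_{i\ne j}H(X_i,X_j).\tag{4}$$

As $\mathrm EH(x,X)=0$, the terms attached to different indices or unordered pairs are uncorrelated, and

$$\mathrm EH(X_1,X_2)^2=\mathrm Ek(X_1,X_2)^2-2\,\mathrm Ea(X)^2+(\mathrm Ea(X))^2\le\mathrm Ek(X_1,X_2)^2.$$

Thus

$$\operatorname{Var}A_\alpha(h)\le\frac4n\sup_xa(x)^2+\frac2{n(n-1)}\,\mathrm Ek(X_1,X_2)^2.\tag{5}$$

The first lemma collects the estimates we need for $A_\varphi$ and for its centred version

$$\xi(h)=A_\varphi(h)-\mathrm EA_\varphi(h)=h^2\{\mathrm{CV}'(h)-\mathrm E\,\mathrm{CV}'(h)\}.$$

**Lemma 1.** *Under the assumptions of Theorem 1:*

*a) $|\mathrm EA_\varphi(h)-\kappa h^5|\le Ch(h^5+n^{-1})$ for $0<h\le1$.*

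*b) $\mathrm E|\xi(h)|\le Cn^{-1/2}$ for $h>0$.*

*c) With probability one, $\xi(h)=\int_0^h\xi'(s)ds$ for all $h>0$. Moreover,*

$$\mathrm E|\xi'(s)|\le C\big(n^{-1/2}s^2+n^{-1}s^{-1/2}\big)\qquad\text{for all }s>0.$$

*Proof:* a) In $\mathrm EA_\varphi(h)=h\int\varphi(u)g(hu)du$, expand $g$ to order four at the origin, with remainder $O(|hu|^5)$. The odd terms vanish, and the even ones are given by (3).

b) This follows from (5), since $\varphi$ is bounded.

c) The observations are almost surely distinct, so $A_\varphi(0+)=0$ and, by (2), $A_\varphi(h)=\int_0^hA_\psi(s)s^{-1}ds$. Since $\mathrm E|A_\psi(s)|\le Cs$, Fubini's theorem allows us to centre both sides. This gives the representation, with $\xi'(s)=\{A_\psi(s)-\mathrm EA_\psi(s)\}/s$.

Now apply (5) with $\alpha=\psi$ and $h=s$. As $\psi$ is even with integral zero and $f''$ is bounded, Taylor's formula gives $|a(x)|\le Cs^3$. Also $\mathrm Ek(X_1,X_2)^2=s\int\psi(u)^2g(su)du\le Cs$. Hence the standard deviation of $A_\psi(s)$ is at most $C(n^{-1/2}s^3+n^{-1}s^{1/2})$. ■

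Next we rule out bandwidths that stay away from zero.

**Lemma 2.** *Under the assumptions of Theorem 1, the minimisers exist for large $n$, $h_{\rm MISE}\to0$, and $\hat h_\gamma\to0$ in probability.*

*Proof:* The function $h\,\mathrm{CV}_\gamma(h)=R(K)/n+\gamma A_L(h)$ tends almost surely to $R(K)/n>0$ as $h\to0$. As $h\to\infty$ it tends to $R(K)/n+\gamma L(0)$, which is negative for large $n$ by (K.1). So the continuous function $\mathrm{CV}_\gamma$ tends to $+\infty$ at the origin and to $0$ from below at infinity, and it attains its minimum. By dominated convergence the same holds for $\mathrm E\,\mathrm{CV}=\mathrm{MISE}-R(f)$.

Consider

$$m(h)=\mathrm EM_h(X_1-X_2)=\int M(u)g(hu)du=R(K_h*f-f)-R(f).$$

This function is continuous, with $m(0+)=-R(f)$ and $m(\infty)=0$. Moreover $m(h)>-R(f)$ for all $h>0$. Indeed, $K_h*f=f$ would force the Fourier transform of $K$ to equal $1$ near the origin, contrary to $\mu_2(K)\ne0$. Given $\delta>0$, we can therefore fix $\varepsilon\in\,]0,\delta[$ with $m(\varepsilon)<\inf_{h\ge\delta}m(h)$.

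We have $\mathrm E\,\mathrm{CV}_\gamma(h)/\gamma=m(h)+O((nh)^{-1})$. The centred part of $\mathrm{CV}_\gamma(h)/\gamma$ vanishes at infinity and has derivative $\xi(h)/h^2$. Hence

$$\sup_{h\ge\varepsilon}\Big|\frac{\mathrm{CV}_\gamma(h)}\gamma-m(h)\Big|\le\frac C{n\varepsilon}+\int_\varepsilon^\infty\frac{|\xi(s)|}{s^2}\,ds,$$

and the right-hand side tends to zero in mean by Lemma 1.b). With probability tending to one, $\mathrm{CV}_\gamma(\varepsilon)<\inf_{h\ge\delta}\mathrm{CV}_\gamma(h)$, and so $\hat h_\gamma<\delta$. The same comparison for $\mathrm E\,\mathrm{CV}$, where the integral is absent, gives $h_{\rm MISE}<\delta$ for large $n$. ■

The last lemma concerns the single deterministic bandwidth $b$.

**Lemma 3.** *Under the assumptions of Theorem 1, $Z=-n\xi(b)/\sqrt{2vb}\xrightarrow{d}N(0,1)$.*

*Proof:* Use (4) with $\alpha=\varphi$ and $h=b$. By (3) and the boundedness of $f'''$, we have $|a(x)|\le C(b^3/n+b^4)\le Cb^4$. The first sum in (4) therefore contributes $O_p(n^{1/2}b^{7/2})=O_p(b)$ to $n\xi(b)/\sqrt b$, and it suffices to show that

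$$W=\frac1{n\sqrt b}\sum_{i\ne j}H(X_i,X_j)\xrightarrow{d}N(0,2v).$$

From the definition of $H$ and the bound on $a$,

$$|H|\le C,\qquad\mathrm E|H(x,X)|\le Cb,\qquad\frac{\mathrm EH(X_1,X_2)^2}b=\int\varphi(u)^2g(bu)du+o(1)\to v.\tag{6}$$

Let

$$Y=\frac1{n\sqrt b}\sum_{j<n}H(X_n,X_j),\qquad W_0=W-2Y,\qquad V=n\,\mathrm E(Y^2\mid X_1,\dots,X_{n-1}).$$

Then $W_0$ is a function of $X_1,\dots,X_{n-1}$, and $Y$ has conditional mean zero given these variables. On the other hand, given $X_n$, $Y$ is a sum of independent centred terms, so that (6) yields

$$\mathrm EY^4\le C\,\frac{nb+n^2b^2}{n^4b^2}\le\frac C{n^2}.\tag{7}$$

Next, $V=(nb)^{-1}\sum_{j,l<n}G(X_j,X_l)$, where $G(x,y)=\mathrm E\{H(x,X)H(y,X)\}$. By (6), $\mathrm EV\to v$, $|G|\le Cb$ and, conditioning on $X$, $\mathrm E|G(X_1,X_2)|\le Cb^2$. Since $\mathrm EG(x,X)=0$, the variables $G(X_j,X_l)$, $j\le l$, are uncorrelated. Thus

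$$\operatorname{Var}V\le C\,\frac{nb^2+n^2b^3}{n^2b^2}\to0,\qquad\text{and so}\qquad\mathrm E|V-v|\to0.\tag{8}$$

Put $\chi(t)=\mathrm Ee^{itW}$. By symmetry in the observations, $\chi'(t)=in\,\mathrm E(Ye^{itW})$. Substituting $e^{itW}=e^{itW_0}\{1+2itY+O(t^2Y^2)\}$ and conditioning on $X_1,\dots,X_{n-1}$, we get

$$\chi'(t)=-2t\,\mathrm E(Ve^{itW_0})+O\big(t^2n\,\mathrm E|Y|^3\big).$$

Moreover,

$$|\mathrm E(Ve^{itW_0})-v\chi(t)|\le\mathrm E|V-v|+2v|t|\,\mathrm E|Y|.$$

By (7) and (8), $\chi'(t)+2vt\chi(t)\to0$ uniformly on bounded intervals. Multiplying by $e^{vt^2}$ and integrating from $0$ gives $\chi(t)\to e^{-vt^2}$, the characteristic function of $N(0,2v)$. ■

**Proof of Theorem 1:** Write $\hat h=\hat h_\gamma$ and $\tau=\hat h/b$. By (2), the equation $\mathrm{CV}_\gamma'(\hat h)=0$ reads $A_\varphi(\hat h)=\kappa b^5$. On the event $\hat h\le1$, whose probability tends to one, Lemma 1.a) gives

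$$\big|\kappa(\hat h^5-b^5)+\xi(\hat h)\big|\le C\hat h\,(\hat h^5+b^5).\tag{9}$$

By Lemma 1.c), for all $h>0$,

$$|\xi(h)|\le(h^5+b^5)\Delta,\qquad\text{where}\quad\Delta=\int_0^\infty\frac{|\xi'(s)|}{s^5+b^5}\,ds.$$

The same lemma and the substitution $s=bu$ give

$$\mathrm E\Delta\le C\int_0^\infty\frac{n^{-1/2}b^{-2}u^2+n^{-1}b^{-9/2}u^{-1/2}}{u^5+1}\,du\le Cb^{1/2}.$$

Dividing (9) by $\hat h^5+b^5$, we obtain

$$\frac{|\tau^5-1|}{\tau^5+1}\le C(\hat h+\Delta).\tag{10}$$

The right-hand side tends to zero in probability by Lemma 2, so $\tau\to1$ in probability. But then $\hat h=O_p(b)$, and (10) shows that $\tau-1=O_p(b^{1/2})$.

For fixed $\lambda>0$, on the event $|\tau-1|\le\lambda b^{1/2}$ we have

$$|\xi(\hat h)-\xi(b)|\le\int_{|s-b|\le\lambda b^{3/2}}|\xi'(s)|\,ds.$$

For large $n$, Lemma 1.c) bounds the mean of this integral by $C\lambda b^{3/2}b^{9/2}$. Hence $\xi(\hat h)=\xi(b)+O_p(b^6)$. Insert this in (9), divide by $5\kappa b^5=5R(K)/(\gamma n)$, and use $\tau^5-1=5(\tau-1)+O_p(b)$. The result is

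$$\tau-1=\frac{\gamma\sqrt{2vb}}{5R(K)}\,Z+O_p(b)=\gamma^{9/10}n^{-1/10}\sigma_{\rm CV}(f;K)\,Z+O_p(b),\tag{11}$$

where the second equality is just the definition of $b$.

It remains to locate $h_{\rm MISE}$. As $\varphi$ is bounded, we may differentiate $\mathrm E\,\mathrm{CV}$ under the expectation, and (2) gives $\mathrm EA_\varphi(h_{\rm MISE})=R(K)/n=\kappa b_1^5$, where $b_1=\gamma^{1/5}b$. So (9) and (10) hold with $(h_{\rm MISE},b_1)$ in place of $(\hat h,b)$, and with $\xi$ and $\Delta$ replaced by zero. Since $h_{\rm MISE}\to0$, they give first $h_{\rm MISE}/b_1\to1$ and then $h_{\rm MISE}/b_1=1+O(b)$. Consequently

$$\frac{\hat h_\gamma}{h_{\rm MISE}}=\gamma^{-1/5}\tau\,(1+O(b)),$$

and (1) follows from (11). The limit law of $Z$ is Lemma 3. Finally, if $\gamma=1+o(n^{-1/10})$, then $n^{1/10}(\gamma^{-1/5}-1)\to0$ and $\gamma^{7/10}\to1$, which gives the last assertion. ■
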